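# The power of continuous and discontinuous group inequalities as cutting plane rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal function of the infinite group problem can be applied repeatedly, as a rule for generating cuts for pure integer programs. We compare such rules up to polynomial simulation. Every fixed rational piecewise linear minimal function, with any number of rows, simulates Chvátal–Gomory cuts and is simulated by split cuts. We characterize the functions at both ends of this range through the coefficients they would give to continuous variables. For one row there are exactly two classes: the continuous functions are equivalent to split cuts, and the discontinuous ones to Chvátal–Gomory cuts. For two rows there are infinitely many classes. Without assuming piecewise linearity, we prove that any fixed minimal function of the mixed integer group problem with rational right-hand side reaches the integer hull of every rational polyhedron in the nonnegative orthant in polynomially many rounds. Discontinuous rational piecewise linear functions of one row need exponentially many rounds, already in the plane.

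## 1 Introduction

The infinite group problem of Gomory and Johnson [15] supplies a very large number of cutting planes for the integer program with feasible region

$$P\cap\mathbb Z^n,\qquad P=\{x\in\mathbb R^n \mid g_i(x)\ge 0,\ i=1,\dots,N\}. \tag{1}$$

We call an affine function with rational coefficients a *form*. A form is *integral* if its coefficients, including the constant term, are integers. In (1) the $g_i$ are integral forms, and $x_1,\dots,x_n$ are always among them.

Extremality does little to choose among these cutting planes, since for one row and a rational right-hand side the extreme functions are dense among the continuous minimal ones [6]; see also the survey [5]. Dey, Richard, Miller and Li [13] proved that the pure integer group problem has discontinuous extreme functions and that the mixed integer problem has none. Their discontinuous functions have larger merit indices than the continuous functions converging to them, which led them to suggest that discontinuity may be an advantage for pure integer programs.

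In this paper we measure a function by what a cutting plane procedure can prove with it. We first recall the functions in question. Throughout, $r\in\mathbb Q^m\setminus\mathbb Z^m$.

**Definition 1** ([15, 16])**.** *A minimal function for the group problem $PI(r,m)$ is a $\mathbb Z^m$-periodic subadditive function $\phi:\mathbb R^m\to[0,1]$ with $\phi(0)=0$ and $\phi(u)+\phi(r-u)=1$ for all $u$.* □

**Definition 2.** *Let $K\subseteq\mathbb R^n_+$ be closed and convex. Let $t_1,\dots,t_k$ be integral forms that are nonnegative on $K$. Let $u_1,\dots,u_k,b\in\mathbb Q^m$ be such that the components of $\sum_j u_jt_j-b$ are integral forms. Then*

$$\sum_j\phi(u_j)t_j\ge\phi(b) \tag{2}$$

*is a $\phi$-cut for $K$.* □

Thus $\phi$ may be applied to any aggregated rows, written in the slacks of any valid inequalities. By subadditivity, (2) holds on $K\cap\mathbb Z^n$. Adding the constant form $t_0=1$ with $u_0=r-b$ gives the same cut with $b=r$.

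We compare $\phi$-cuts with two classical rules. Let $z$ be an integral form. If $z>0$ on a polyhedron $P$, then $z\ge1$ is a *Chvátal–Gomory (CG) cut* for $P$. An inequality valid on both $P\cap\{z\le0\}$ and $P\cap\{z\ge1\}$ is a *split cut*. Split cuts correspond to Gomory mixed integer cuts (GMIC) from aggregated rows [18]. Under all three rules, a cut for a set is also a cut for its subsets.

**Definition 3.** *A derivation of an inequality from $P$ is a sequence of cuts, each for the intersection of $P$ with the earlier ones, after which the inequality is valid. Its length is the number of cuts. Its size is the binary encoding length of the cuts and of the data defining them.*

*Rule $A$ simulates rule $B$ if every $B$-cut for a polyhedron (1) has a derivation by $A$-cuts whose size is polynomial in the sizes of (1) and of the $B$-cut with its defining data. Two rules are equivalent if each simulates the other.* □

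A simulation converts whole derivations at polynomial cost, so it is transitive.

**Definition 4.** *A round of $\phi$-cuts replaces $K$ by its intersection with all of its $\phi$-cuts. The $\phi$-rank of $P$ is the number of rounds needed to reach $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$.* □

An inequality with a derivation of length $\ell$ is valid after $\ell$ rounds.

**Definition 5.** *A $\mathbb Z^m$-periodic function is rational piecewise linear if $[0,1)^m$ has a partition into finitely many cells, each the relative interior of a rational polytope, on each of which the function is affine with rational coefficients. Continuity is not required.* □

For $d\in\mathbb Q^m$ let

$$\mu(d)=\sup_{h>0}\frac{\phi(hd)}{h}\in[0,\infty].$$

The function $\mu$ is sublinear. When finite, $\mu(d)$ is the coefficient of a continuous variable with column $d$. It is finite everywhere if $\phi$ belongs to a minimal inequality of the mixed integer group problem $MI(r,m)$; see [16] and [13, Section 4].

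**Definition 6.** *The function $\phi$ is flat if $\mu(d+d')=\mu(d)+\mu(d')$ whenever $\mu(d)$ and $\mu(d')$ are finite. It has a Lipschitz line if $0<\mu(d)+\mu(-d)<\infty$ for some $d\in\mathbb Q^m$.* □

Our first result says that $\mu$ identifies the weakest and the strongest functions, although (1) has no continuous variables. In all statements $\phi$ is fixed, and constants and polynomials may depend on it.

**Theorem 7.** *Let $\phi$ be a rational piecewise linear minimal function for $PI(r,m)$.*

*(i) $\phi$-cuts simulate CG cuts, and split cuts simulate $\phi$-cuts.*

*(ii) $\phi$-cuts are equivalent to CG cuts if and only if $\phi$ is flat.*

*(iii) $\phi$-cuts are equivalent to split cuts if and only if $\phi$ has a Lipschitz line.*

*Moreover, for $m=2$ there are infinitely many such functions that are pairwise inequivalent.*

**Corollary 8.** *A rational piecewise linear minimal function for $PI(r,1)$ is equivalent to split cuts if it is continuous, and to CG cuts if it is discontinuous.*

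*Proof.* A continuous piecewise linear $\phi$ is Lipschitz, and $\phi\ne0$, so it has a Lipschitz line. If $\mu(1)$ and $\mu(-1)$ are both finite, subadditivity makes $\phi$ Lipschitz. For a discontinuous $\phi$ the set $\{\mu<\infty\}$ therefore lies in a ray, and $\phi$ is flat. □

Our second result does not require piecewise linearity. For an integer $H\ge1$, write $v=x_1-x_2$ and $s=x_2$, and let

$$W_H=\{x\in\mathbb R^2\mid s\ge H|2v-1|\}\subseteq\mathbb R^2_+ .$$

This polyhedron has size $O(1+\log H)$, and $s\ge H$ is a split cut for it.

**Theorem 9.** *Let $\phi$ be any minimal function for $PI(r,m)$.*

*(i) Suppose that $\phi$ has a Lipschitz line, as it does if it belongs to a minimal inequality of $MI(r,m)$. Then every polyhedron (1) with coefficients of absolute value at most $\Delta\ge2$ has $\phi$-rank $O(n^4N\log(n\Delta))$.*

*(ii) Suppose that for some $\delta>0$,*

$$\phi(u)+\phi(-u)\ge\delta\quad\text{for all }u\in\mathbb Q^m\text{ with }\phi(u)>0. \tag{3}$$

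*Then at least $\delta H$ rounds are needed to obtain $s\ge H$ from $W_H$. This remains true if each round uses all minimal functions satisfying (3), for all $r$ and $m$.*

*A rational piecewise linear $\phi$ satisfies exactly one of the two hypotheses.*

The closest earlier results concern split cuts. Basu, Conforti, Di Summa and Jiang [4] gave a polynomial split cut algorithm in the plane. Bhardwaj and Narayanan [7] obtained polynomial split proofs in every fixed dimension. In arbitrary dimension they obtained such proofs for inequalities whose violating points map, under an integral affine map, into the interior of a planar lattice-free polyhedron. The second half of Theorem 7(i) is a statement of this kind. Our lattice-free set is fixed, but it has arbitrary dimension and need be neither open nor closed.

Bhardwaj and Narayanan [8] also proved that the split rank of a rational polyhedron with dense encoding length $L$ is $O(L^9)$. Theorem 9(i), whose proof does not use their result, shows that a single function with a Lipschitz line already has polynomial rank. Its bound is $O(L^{7/2})$. Taking the GMIC function for $\phi$, this also lowers their exponent for systems of the form (1).

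Theorem 7(i) contrasts with what is known for mixed integer programs. There, two-row cuts can have infinite split rank [11], and the split closure can approximate them arbitrarily badly [3].

Section 2 develops the tools. Section 3 derives $\phi$-cuts from classical cuts, and Section 4 derives classical cuts from $\phi$-cuts. Section 5 proves the rank bounds and completes the proofs of Theorems 7 and 9. Section 6 applies the results to the functions of [13].

## 2 Tools for deriving group cuts

In this section we describe the small values of a piecewise linear function. We then show that a bounded number of simple cuts closes a fixed fraction of the gap left by a lattice-free set.

Call a cell $\sigma$ *light* if $\inf_\sigma\phi=0$, and *heavy* otherwise. For a light cell, fix a vertex $v_\sigma$ of its closure at which the affine piece of $\phi$ on $\sigma$ vanishes.

**Proposition 10.** *Let $\phi$ be nonnegative, subadditive and rational piecewise linear, with $\phi(0)=0$.*

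*(i) If $\mu(d)<\infty$, then $\mu(d)$ is rational and $\phi(hd)=h\mu(d)$ for all small $h>0$.*

*(ii) If $u$ is a rational point of a light cell $\sigma$, then $\phi(u)=\mu(u-v_\sigma)$.*

*Proof.* (i) The function $h\mapsto\phi(hd)$ is rational affine on some interval $(0,h_0)$. It lies between $0$ and $h\mu(d)$, so it equals $ch$ there for some rational $c$. For any $h>0$ and large $k$ we have $\phi(hd)\le k\phi(hd/k)=ch$. Hence $c=\mu(d)$.

(ii) Let $d=u-v_\sigma$. For $0<h\le1$ the point $v_\sigma+hd$ lies in $\sigma$, so $\phi(v_\sigma+hd)=h\phi(u)$. Given $h>0$, choose an integer $k\ge h$ with $kv_\sigma\in\mathbb Z^m$. Then

$$\phi(hd)\le k\,\phi(v_\sigma+hd/k)=h\phi(u),$$

so $\mu(d)\le\phi(u)$. Conversely, $\phi(u)\le\phi(v_\sigma+d/2)+\phi(d/2)\le\frac12\phi(u)+\frac12\mu(d)$. □

The following version of mixed integer rounding [18] lets us treat split cuts and CG cuts together.

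**Definition 11.** *Let $y$ be a form that is nonnegative on a rational polyhedron $P$. Suppose that $\lambda z+My\ge1$ is valid on $P$, where $z$ is an integral form and $\lambda\ge1$, $M\ge0$ are rational. Then $z+My\ge1$ is a $y$-rounding for $P$.* □

A $y$-rounding is a split cut. It holds when $z\ge1$ because $y\ge0$, and when $z\le0$ because then $z\ge\lambda z$. If $y$ is the zero form, it is a CG cut.

The next proposition adapts the classical lifting of cuts from a face; see [10] and [20, Chapter 23].

**Proposition 12.** *Let $y$ be a form and $p$ an integral form, both nonnegative on $P$, and let $\eta>0$ be rational. If $y\ge\eta$ has a derivation from $P\cap\{p=0\}$ by $\ell$ $y$-roundings, then $p+y/\eta\ge1$ has a derivation from $P$ by at most $\ell+1$ $y$-roundings. For bounded $\ell$, its size is polynomial in the sizes of the data and of the given derivation.*

*Proof.* We lift the cuts in order, stopping early if the face $p=0$ of the current polyhedron becomes empty. Suppose that $\lambda z+My\ge1$ is valid on the nonempty face. By Farkas' lemma and $p\ge0$, there is an integer $a\ge0$ such that $\lambda(z+ap)+My\ge1$ is valid on the current polyhedron. The $y$-rounding $z+ap+My\ge1$ agrees with the given cut on the face.

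At the end, $y\ge\eta$ holds on the face. Hence $\lambda p+y/\eta\ge1$ is valid for some $\lambda\ge1$. This follows from Farkas' lemma if the face is nonempty. Otherwise it follows from $y\ge0$ and a positive lower bound on $p$. One more rounding gives the result. Each new multiplier is obtained from a linear program, and so has polynomial size. □

A set is *semilinear* if it is a finite union of solution sets of finite systems of strict and nonstrict rational linear inequalities. Projections of semilinear sets are semilinear, by Fourier–Motzkin elimination.

The next proposition is the main tool. It can be seen as a quantitative form, for a fixed set, of the convergence theorems for split closures in [12, 19]. Discontinuous functions force us to allow sets that are not closed.

**Proposition 13.** *Let $E\subseteq\mathbb R^k\times\mathbb R_+$ be convex, semilinear and closed under increasing the last coordinate. Suppose that $F\ge1$ for every $(\zeta,F)\in E$ with $\zeta\in\mathbb Z^k$. Then there are an integer $c$ and a rational $\eta\in(0,1)$, depending only on $E$, with the following property.*

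*Let $P$ be a rational polyhedron, $\zeta$ a vector of $k$ integral forms, $y$ a form and $h\in(0,1]$ a rational number, such that*

$$y(x)\ge0\quad\text{and}\quad\big(\zeta(x),\,1-h+hy(x)\big)\in E\qquad\text{for all }x\in P. \tag{4}$$

*Then $y\ge\eta$ has a derivation from $P$ by at most $c$ $y$-roundings, of size polynomial in the sizes of $P,\zeta,y,h$.*

*Proof.* We use induction on the dimension of the projection of $E$ onto $\mathbb R^k$. If $E$ is empty, so is $P$, and there is nothing to prove.

Otherwise the closure of $E$ is a convex finite union of rational polyhedra, hence a rational polyhedron. Write it as

$$\bar E=\{(\zeta,F)\mid \zeta\in A,\ \ p_i(\zeta)\ge0\ \ \forall i,\ \ F\ge1-e_l(\zeta)/q\ \ \forall l\}.$$

Here $A$ is the affine hull of the projection $D$ of $\bar E$, the $p_i$ define the facets of $D$, the $p_i$ and $e_l$ are integral forms on $\mathbb R^k$, and $q$ is a positive integer.

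Suppose that $\zeta\in A$ makes all $p_i$ and all $e_l$ positive. Then $(\zeta,F)$ is in the relative interior of $\bar E$ for some $F<1$. Since $E$ is convex, it contains this point. Therefore

$$\text{no }\zeta\in A\cap\mathbb Z^k\text{ makes all }p_i\text{ and all }e_l\text{ positive.} \tag{5}$$

The derivation has three steps.

1. For each $i$, the induction hypothesis applies to $E\cap\{p_i=0\}$ and $P\cap\{p_i(\zeta)=0\}$, with some constant $\eta_i$. By Proposition 12, a bounded number of roundings gives $p_i(\zeta)+y/\eta_i\ge1$.

2. For each $l$, (4) gives $1-h+hy\ge1-e_l(\zeta)/q$ on $P$. This means $e_l(\zeta)/h+qy\ge q$. Since $1/h\ge1$ and $q\ge1$, one rounding gives $e_l(\zeta)+qy\ge1$.

3. The forms $(\zeta,y)$ now map the current polyhedron into
$$T=\{(\zeta,y)\mid\zeta\in A,\ y\ge0,\ p_i(\zeta)+y/\eta_i\ge1\ \forall i,\ e_l(\zeta)+qy\ge1\ \forall l\},$$
which depends only on $E$. By (5), the face $y=0$ of $T$ has no integer point. Hence a finite sequence of CG cuts makes this face empty [20, Chapter 23]. We lift these cuts in order. If $z(\zeta)\ge1$ is a CG cut for the current nonempty face, then $\lambda z\ge1$ on that face for some $\lambda\ge1$. By Farkas' lemma some inequality $\lambda z+My\ge1$ is valid on the whole current polyhedron, and we add $z+My\ge1$. The final polyhedron has no point with $y=0$, so it satisfies $y\ge\eta$ for some rational $\eta\in(0,1)$.

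The cuts of step 3 depend only on $E$. Substituting the forms $\zeta(x)$ and $y(x)$ turns them into $y$-roundings in $\mathbb R^n$. The whole construction has a bounded number of steps, each with polynomial growth in size. □

## 3 Deriving group cuts from classical cuts

In this section $\phi$ is a rational piecewise linear minimal function. Consider a $\phi$-cut (2) for $P$, and let $Q$ be a common denominator of $\phi(b)$ and the $\phi(u_j)$. We may assume that $b=r$ and $u_j\in[0,1)^m$. The cut then reads $F\ge1$, where $F=\sum_j\phi(u_j)t_j$ and $QF$ is integral.

We attach to $\phi$ one set $E$ that serves for all of its cuts. For each cell $\sigma$ let

$$K_\sigma=\{(0,0)\}\cup\{(T,Y)\in\mathbb R\times\mathbb R^m\mid T>0,\ Y/T\in\sigma\}.$$

This is a convex semilinear cone. The function $T\phi(Y/T)$, taken as $0$ at the origin, is linear on it. Let $E$ consist of all $\big((T_\sigma)_\sigma,z,F'\big)$ for which there are vectors $Y_\sigma$ with

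$$(T_\sigma,Y_\sigma)\in K_\sigma,\qquad z=\sum_\sigma Y_\sigma-r,\qquad F'\ge\sum_\sigma T_\sigma\phi(Y_\sigma/T_\sigma).$$

If $z$ and all $T_\sigma$ are integer, subadditivity gives $F'\ge\phi(r+z)=1$. So $E$ satisfies the hypotheses of Proposition 13.

For the given cut, let $\zeta$ consist of the integral forms $T_\sigma=\sum_{u_j\in\sigma}t_j$ and $z=\sum_ju_jt_j-r$. Taking $Y_\sigma=\sum_{u_j\in\sigma}u_jt_j$ and using the convexity of the cells, we obtain

$$(\zeta(x),F')\in E\qquad\text{for all }x\in P\text{ and }F'\ge F(x). \tag{6}$$

### 3.1 Split cuts

The number of split cuts needed does not depend on the number of variables or columns.

**Proposition 14.** *Every $\phi$-cut has a derivation of polynomial size by $O(1+\log Q)$ split cuts.*

*Proof.* Suppose that $F\ge1-h$ has been derived. Initially this holds with $h=1$. By (6), Proposition 13 applies to $P\cap\{F\ge1-h\}$ with $y=(F-1+h)/h$. With at most $c$ split cuts it gives $y\ge\eta$, that is, $F\ge1-(1-\eta)h$.

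After $O(1+\log Q)$ repetitions we have $h<1/Q$. The integral form $Q(F-1)+1$ is then positive, and a CG cut gives $F\ge1$. Each repetition uses only $P$ and the current bound on $F$, so the total size is polynomial. □

### 3.2 Chvátal–Gomory cuts

For a flat function, the columns in light cells can be eliminated from the cut. We obtain the remaining coefficients one binary digit at a time, a device used by Eisenbrand and Schulz [14] for the 0/1 cube.

**Proposition 15.** *If $\phi$ is flat, every $\phi$-cut has a derivation of polynomial size by $O(1+\log Q)$ CG cuts.*

*Proof.* On the cone $\{d\in\mathbb Q^m\mid\mu(d)<\infty\}$ the function $\mu$ is additive and rational valued. It therefore equals $a\cdot d$ there, for some $a\in\mathbb Q^m$. By Proposition 10(ii), $\phi(u_j)=a\cdot(u_j-v_\sigma)$ when $u_j$ lies in a light cell $\sigma$.

Let $J$ be the set of indices $j$ with $u_j$ in a heavy cell, and let $w_j=\phi(u_j)-a\cdot u_j$. Then

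$$F=a\cdot(r+z)-\sum_{\sigma\text{ light}}(a\cdot v_\sigma)T_\sigma+\sum_{j\in J}w_jt_j. \tag{7}$$

Choose a positive integer $q$, depending only on $\phi$, such that $qa$, $qa\cdot r$ and all $qa\cdot v_\sigma$ are integer and $\phi\ge1/q$ on the heavy cells. For $i\ge0$, obtain $F_i$ from (7) by replacing each $w_j$ with $2^{-i}\lceil2^iw_j\rceil$. Then $G_i=q2^i(F_i-1)$ is integral. Since $\sum_{j\in J}t_j\le qF$ on $P$, we have

$$F\le F_i\le(1+q2^{-i})F\qquad\text{on }P. \tag{8}$$

We derive $G_i\ge0$ for $i=0,1,\dots$ in turn. By (8), $G_i\ge0$ implies $F\ge1-q2^{-i}$, and hence $G_{i+1}\ge-2q^2$. Also $G_0\ge-q$. It therefore suffices to pass from $G_i\ge-k$ to $G_i\ge-k+1$, for an integer $k\ge1$, with a bounded number of CG cuts.

Let $p=G_i+k$ and $h=1/(q2^i)$. On $P\cap\{p=0\}$ we have $F\le F_i\le1-h$. By (6), Proposition 13 applies to this polyhedron with $y=0$. Proposition 12, applied to $P\cap\{p\ge0\}$, then gives $p\ge1$ with at most $c+1$ CG cuts of polynomial size.

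Once $q2^{-i}<1/Q$, a last CG cut gives $F\ge1$ as in Proposition 14. □

Flatness is also necessary. The symmetry condition turns any failure of flatness, however slight, into a deep cut.

**Proposition 16.** *If $\phi$ is not flat, CG cuts do not simulate $\phi$-cuts.*

*Proof.* Choose $d_1,d_2\in\mathbb Q^m$ with $\mu(d_1+d_2)<\mu(d_1)+\mu(d_2)<\infty$. By Proposition 10(i), after a common scaling we have $\phi(d_i)=\mu(d_i)$ for $i=1,2$.

Let $P$ be the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,H)$. We use the following forms and columns.

| $t_j$ | $2Hx_1-x_2$ | $2H(1-x_1)-x_2$ | $x_2$ | $x_1$ | $1-x_1$ |
|---|---|---|---|---|---|
| $u_j$ | $\frac{d_1}{2H}$ | $\frac{d_2}{2H}$ | $\frac{d_1+d_2}{2H}$ | $r-d_1$ | $r-d_2$ |

Then $\sum_ju_jt_j=r$ identically, and $\phi(r-d_i)=1-\mu(d_i)$. For a large integer $H$, Proposition 10(i) shows that the $\phi$-cut is

$$\big(\mu(d_1+d_2)-\mu(d_1)-\mu(d_2)\big)\frac{x_2}{2H}\ge0.$$

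This is $x_2\le0$, and its data have size $O(\log H)$.

It is classical that this inequality needs $H$ CG cuts [20, Chapter 23]. Indeed, suppose that an integral form is positive at $(0,0)$, $(1,0)$ and $(\frac12,k)$, where $k\ge1$. Then it is at least $1$ at $(\frac12,0)$. It is also at least $1$ at $(\frac12,k-1)$, whether its coefficient of $x_2$ is nonnegative or at most $-1$. □

## 4 Deriving classical cuts from a single function

We now turn to the opposite direction, in which one fixed function has to reproduce cuts with arbitrary right-hand sides.

### 4.1 Chvátal–Gomory cuts

We first obtain division by two. Buss and Clote [9] showed that this rule suffices for propositional cutting plane proofs.

**Proposition 17.** *Let $\phi$ be a minimal function, and let $e\in\mathbb Q^m$ satisfy $\phi(e)>0=\phi(2e)$. If $z$ is an integral form with $2z\ge1$ on $K$, then $z\ge1$ is a $\phi$-cut for $K$.*

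*Proof.* Since $2e$ has finite order modulo $\mathbb Z^m$, $\phi$ vanishes at all of its integer multiples. By subadditivity, $\phi$ is invariant under translation by these multiples.

Write $z=a_0+\sum_ia_ix_i$. Give the form $2z-1$ the column $e$, and give $x_i$ the column $-2a_ie$. The sum $\sum_ju_jt_j$ is the constant $b=(2a_0-1)e$. The resulting cut is $\phi(e)(2z-1)\ge\phi(e)$. □

**Proposition 18.** *If $\phi$ is a rational piecewise linear minimal function, then $\phi$-cuts simulate CG cuts.*

*Proof.* A vector $e$ as in Proposition 17 exists. Otherwise $\phi$ would vanish at all dyadic points, hence on all full-dimensional cells, hence almost everywhere. This contradicts $\phi(u)+\phi(r-u)=1$.

If an integral form $z$ is positive on $P$, then $2^kz\ge1$ on $P$ for some polynomially bounded $k$. Proposition 17 successively gives $2^{k-1}z\ge1,\dots,z\ge1$. □

Propositions 14, 15, 16 and 18 prove parts (i) and (ii) of Theorem 7.

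### 4.2 Split cuts

Let $\phi$ be any minimal function with a Lipschitz line in direction $d$, and put $f(\xi)=\phi(\xi d)$. Then $f$ is subadditive, Lipschitz and nonzero, and it has a rational period. Modulo this period, its zeros form a closed subsemigroup of the circle, and hence a finite subgroup.

After a rational rescaling of $d$, the zero set of $f$ is $\mathbb Z$, and $f$ has period $1$. In particular, Proposition 17 applies with $e=d/2$. Let $\mu^\pm=\mu(\pm d)\in(0,\infty)$, and write $\|\xi\|$ for the distance from $\xi$ to $\mathbb Z$.

**Proposition 19.** *Let $s_1,s_2$ be forms that are nonnegative on $K$. Suppose that $s_1-s_2=z-\xi$, with $z$ integral and $\xi\in\mathbb Q$. Then one $\phi$-cut implies, on $K$, both*

$$\mu^+s_1+\mu^-s_2\ge f(-\xi) \tag{9}$$

*and*

$$s_1+s_2\ge\theta\|\xi\|, \tag{10}$$

*where $\theta\in(0,1]$ is a rational constant depending only on $\phi$.*

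*Proof.* Choose an integer $k\ge1$ such that $ks_1$ and $ks_2$ are integral, and write $z=a_0+\sum_ia_ix_i$. Give $ks_1$, $ks_2$ and $x_i$ the columns $d/k$, $-d/k$ and $-a_id$. The sum is the constant $(a_0-\xi)d$, and the cut is

$$kf(1/k)s_1+kf(-1/k)s_2\ge f(-\xi).$$

It implies (9) because $kf(\pm1/k)\le\mu^\pm$.

Let $f_0>0$ be the minimum of $f$ on $[\frac14,\frac34]$. For $\xi\notin\mathbb Z$ there is a positive integer $j$ with $j\|\xi\|\in[\frac14,\frac12]$. Then $f(-\xi)\ge f(-j\xi)/j\ge2f_0\|\xi\|$. So (9) implies (10) for any $\theta\le2f_0/\max\{\mu^+,\mu^-\}$. □

Inequality (9) can be much weaker than the corresponding split cut. The next proposition shows that repetition recovers the split cut exactly.

**Proposition 20.** *If $\phi$ is rational piecewise linear and has a Lipschitz line, then $\phi$-cuts simulate split cuts.*

*Proof.* Let $g\ge0$ be a split cut for $P$ from the integral form $z$, scaled so that $g$ is integral. If one side of the disjunction misses $P$, then a CG cut implies $g\ge0$, and Proposition 18 applies. Otherwise Farkas' lemma gives $\alpha,\beta\ge0$ of polynomial size such that

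$$g+\alpha z\ge0,\qquad g+\beta(1-z)\ge0 \tag{11}$$

are valid on $P$. If $\alpha\beta=0$ we are done. We show that otherwise a bounded number of $\phi$-cuts reduces $D=\alpha+\beta$ by a fixed factor. Replacing $z$ by $1-z$ if necessary, assume that $\beta\ge\alpha>0$.

Put $y=g+\beta(1-z)\ge0$. The first inequality of (11) is

$$y+D'(z-\xi)\ge0 \tag{12}$$

with $D'=D$ and $\xi=\beta/D\in[\frac12,1)$. Given any valid inequality (12) with $D'>0$ and $\xi\in[\frac12,1)$, apply (9) to $s_1=y/D'+z-\xi$ and $s_2=y/D'$. The result is

$$y+\lambda D'(z-\xi')\ge0,\qquad\text{where}\quad\lambda=\frac{\mu^+}{\mu^++\mu^-},\quad\xi'=\xi+\frac{f(1-\xi)}{\mu^+}\le1.$$

By Proposition 10(i), there is $\varepsilon\in(0,\frac12)$ such that $\xi'=1$ whenever $1-\xi\le\varepsilon$. For the other values of $\xi$, the increment $\xi'-\xi$ is at least $\min_{[\varepsilon,1/2]}f/\mu^+>0$. Hence $\xi=1$ is reached within $k_0$ steps, where $k_0$ depends only on $\phi$.

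Let $\rho=\min\{\lambda^{k_0},\frac12\}$. A convex combination of the last inequality with $y\ge0$ gives $y+\rho D(z-1)\ge0$. This is the second inequality of (11) with $\beta$ replaced by $\beta-\rho D\ge0$. Thus $D$ has been multiplied by $1-\rho$.

The update of $(\alpha,\beta)$ is linear with fixed rational coefficients, so the sizes stay polynomial. After polynomially many updates, either $\alpha\beta=0$ or $D\le\frac12$. In the second case (11) implies $g\ge-\alpha\beta/D\ge-\frac12$. Proposition 17, applied to $g+1$, then gives $g\ge0$. □

Together with Proposition 14, this proves the sufficiency in Theorem 7(iii).

## 5 Rank of continuous and discontinuous functions

In this section we prove Theorem 9 and the remaining assertions of Theorem 7.

### 5.1 Functions with a Lipschitz line

We use the following transference theorem of Banaszczyk. Here $|\cdot|$ is the Euclidean norm, and the dual lattice is taken in the linear span of $\Lambda$.

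**Theorem 21** ([2])**.** *There is an absolute integer constant $c_0\ge1$ with the following property. For every lattice $\Lambda$ of rank at most $n$ and every point $u\notin\Lambda$ in its span, the dual lattice contains a vector $w\ne0$ with*

$$\|w\cdot u\|\ge\frac{|w|\operatorname{dist}(u,\Lambda)}{c_0n}.$$
□

The proof below borrows the barrier function and its local ellipsoids from interior point methods. We bound the violation of the target inequality by a multiple of a geometric mean of the slacks. A point where this bound is nearly tight lies in a small cap inside a lattice-free ellipsoid. Even the weak cut (10) removes such a point.

*Proof of Theorem 9(i).* By [20, Theorem 17.1] and Cramer's rule, $P_I$ is described by inequalities $h\le0$, where $h$ is an integral form with coefficients bounded by $(n\Delta)^{O(n^2)}$. If $P_I$ is empty we take $h=1$. Each $h$ is bounded above on $P$, because a nonempty $P_I$ has the same recession cone as $P$.

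Fix such an $h$, and let $R=P\cap\{h\ge\frac12\}$. It suffices to remove all points of $R$. Proposition 17, applied to $1-h$, then gives $h\le0$ in one more round. We may assume that $R\neq\emptyset$.

*Step 1: the barrier.* Let $I$ be the set of indices $i$ for which $g_i$ is bounded on $R$. There is an integer recession direction of $R$ along which every $g_i$ with $i\notin I$ strictly increases. Neither $h$ nor any $g_i$ decreases along it. Therefore

$$\text{no }x\in\mathbb Z^n\text{ has }h(x)\ge1\text{ and }g_i(x)\ge0\text{ for all }i\in I, \tag{13}$$

since a translate of such a point would be an integer point of $P$ with $h\ge1$.

On $P$ define $\Phi=\prod_{i\in I}(g_i+1)^{1/(2N)}\ge1$. Bounded linear functions on $P$ and $R$ attain their maxima at vertices. So there is $B=O(n^2\log(n\Delta))$ such that $h\le2^B$ on $P$ and $\Phi\le2^B$ on $R$. Put

$$\tau=\frac{\theta}{24c_0n},\qquad\eta=\frac{\tau^2}{13N}.$$

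We prove the following claim. If $K\subseteq P$ is closed and convex and $h\le\gamma\Phi$ on $K$, with $\gamma>0$, then $h\le(1-\eta)\gamma\Phi$ after one round.

The claim implies the theorem. We start with $\gamma=2^B$. After $O(B/\eta)=O(n^4N\log(n\Delta))$ rounds we have $\gamma<2^{-B-1}$, and no point of $R$ remains.

*Step 2: the cap.* Let $p\in K$ satisfy $h(p)>(1-\eta)\gamma\Phi(p)$. Choose positive rationals $\omega_i$ close to $g_i(p)+1$ for $i\in I$. Choose a rational $\Gamma$ slightly above $\gamma\prod_{i\in I}\omega_i^{1/(2N)}$. Define forms $a_1,\dots,a_{2N}$ by $a_i=(g_i+1)/\omega_i$ for $i\in I$ and $a_i=1$ otherwise. Let

$$A=\frac1{2N}\sum_{i=1}^{2N}a_i,\qquad\ell=A-\frac h\Gamma,\qquad V=(a_1-1,\dots,a_{2N}-1,\ell).$$

If the approximations are close enough, then $\ell(p)<\eta$.

Consider a point of $K$, and let $S$ be the mean of the numbers $\sqrt{a_i}$ there. The inequality of arithmetic and geometric means, used as in [1], gives $h/\Gamma\le\prod_ia_i^{1/(2N)}\le S^2$. Hence

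$$\ell\ge A-S^2=\frac1{2N}\sum_i(\sqrt{a_i}-S)^2\ge\frac12(1-S)^2.$$

The last step holds because at least $N$ of the $a_i$ equal $1$. For $e=\big(\sum_i(\sqrt{a_i}-1)^2\big)^{1/2}$ it follows that

$$e^2=2N\big(A-S^2+(1-S)^2\big)\le6N\ell.$$

Now $a_i-1=2(\sqrt{a_i}-1)+(\sqrt{a_i}-1)^2$, so $|V|\le2e+e^2+\ell$. Using $2e\le\tau+e^2/\tau$ and $\tau\le1$, we conclude that

$$|V|\le y\ \text{ on }K,\qquad\text{where }y=\tau+\frac{13N}{\tau}\,\ell. \tag{14}$$

Moreover, $y(p)<2\tau$.

*Step 3: the cut.* Every $x\in\mathbb Z^n$ has $|V(x)|\ge\frac12$. Otherwise all $a_i(x)>\frac12$ and $\ell(x)<\frac12$. This gives $h(x)>0$ and $g_i(x)>-1$ for $i\in I$, contrary to (13).

Since $V$ is rational and affine, $\Lambda=V(\mathbb Z^n)-V(0)$ is a lattice of rank at most $n$. The point $V(p)-V(0)$ lies in its span. It is at distance at least $\frac14$ from $\Lambda$, because $|V(p)|<2\tau\le\frac14$. Let $w$ be the dual vector given by Theorem 21, which is rational. Then $z=w\cdot(V-V(0))$ is an integral form, and $\|z(p)\|\ge|w|/(4c_0n)$.

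Put $\xi=-w\cdot V(0)$, so that $z-\xi=w\cdot V$, and choose a rational $\nu\in[|w|,2|w|]$. By (14), the forms

$$s_1=\tfrac12(\nu y+z-\xi),\qquad s_2=\tfrac12(\nu y-z+\xi)$$

are nonnegative on $K$. By (10), the inequality $\nu y\ge\theta\|\xi\|$ holds after one round. However, $|z(p)-\xi|<2\tau|w|$, and so

$$\theta\|\xi\|\ge\frac{\theta|w|}{4c_0n}-2\tau|w|=4\tau|w|>\nu y(p).$$

Thus $p$ is removed, which proves the claim. □

### 5.2 Functions with a jump

We use the coordinates $(v,s)$ on $W_H$. The change of variables is unimodular, so it preserves integral forms.

*Proof of Theorem 9(ii).* Let $K\subseteq W_H$ be closed and convex. Suppose that $K$ contains all integer points of $W_H$ and the ray $\{(\frac12,s)\mid s\ge a\}$. We show that every point $p=(\frac12,s)$ with $s\ge a+1/\delta$ satisfies every $\phi$-cut for $K$. The result then follows by induction, starting from $a=0$.

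Consider a cut (2), and write $t_j=\alpha_jv+\beta_js+\gamma_j$. Both boundary rays of $W_H$ contain infinitely many integer points, so $2H\beta_j\ge|\alpha_j|$. Thus either $\beta_j\ge1$ or $t_j$ is constant. Also $t_j(p)\ge\beta_j/\delta$.

Suppose that $p$ violates the cut. Since $\phi(b)\le1$, we get $\sum_i\beta_i\phi(u_i)<\delta$. The vector $\sum_i\beta_iu_i$ is integer. So for every $j$ with $\beta_j\ge1$, subadditivity gives

$$\phi(u_j)+\phi(-u_j)=\phi(u_j)+\phi\Big(\sum_i\beta_iu_i-u_j\Big)\le\sum_i\beta_i\phi(u_i)<\delta.$$

By (3), $\phi(u_j)=0$ for all such $j$. The left side of the cut is therefore constant. The cut holds at the integer points of $W_H$, so it holds at $p$, a contradiction. □

It remains to see that the two hypotheses of Theorem 9 cover all rational piecewise linear functions.

**Proposition 22.** *A rational piecewise linear minimal function satisfies (3) for some $\delta>0$ if and only if it has no Lipschitz line.*

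*Proof.* Along a Lipschitz line, $\phi(u)+\phi(-u)$ takes arbitrarily small positive values at rational points, so (3) fails.

Conversely, the function $\psi(u)=\phi(u)+\phi(-u)$ satisfies the hypotheses of Proposition 10. It is bounded away from zero on its heavy cells. If (3) fails for every $\delta$, then some rational $u$ with $\psi(u)>0$ lies in a light cell of $\psi$. Proposition 10(ii) gives a rational $d$ with $\sup_{h>0}\psi(hd)/h=\psi(u)$. Hence $\mu(d)$ and $\mu(-d)$ are finite and not both zero. □

This completes the proof of Theorem 9. It also gives the necessity in Theorem 7(iii). Without a Lipschitz line, the split cut $s\ge H$ for $W_H$ needs at least $\delta H$ $\phi$-cuts.

### 5.3 Infinitely many classes for two rows

Let $r=(\frac12,\frac12)$, and write $|d|_1=|d_1|+|d_2|$. For an integer $k\ge1$ put

$$C_k=\{d\in\mathbb R^2\mid|d_2|\le kd_1\},\qquad A_k=\{d\in C_k\mid|d|_1<\tfrac18\}.$$

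With congruences taken modulo $\mathbb Z^2$, define

$$\phi_k(u)=\begin{cases}4|d|_1&u\equiv d,\ d\in A_k,\\1-4|d|_1&u\equiv r-d,\ d\in A_k,\\\frac12&\text{otherwise.}\end{cases}$$

The next proposition shows that the functions $\phi_{40^i}$, $i\ge0$, are pairwise inequivalent. This is the last assertion of Theorem 7.

**Proposition 23.** *Each $\phi_k$ is a rational piecewise linear minimal function for $PI(r,2)$. If $k'\ge40k$, then $\phi_k$-cuts do not simulate $\phi_{k'}$-cuts.*

*Proof.* Piecewise linearity and symmetry are clear. Given symmetry, subadditivity says that $\phi_k(u)+\phi_k(u')+\phi_k(u'')\ge1$ whenever $u+u'+u''\equiv r$. This is immediate if at most one of the three points is congruent to a point of $A_k$.

So let $u,u'\in A_k$. The first coordinate of $r-u-u'$ lies in $(\frac14,\frac12]$, so $\phi_k(u'')\ge\frac12$. If $|u+u'|_1\ge\frac18$, then $\phi_k(u)+\phi_k(u')\ge\frac12$. Otherwise $u+u'\in A_k$ and $\phi_k(u'')=1-4|u+u'|_1$. In both cases the sum is at least $1$.

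Now let $U=2k+3$, let $H>4$, and let $P=W_H\cap\{s\le UH\}$. Its two upper vertices $(v,s)=(\frac{1\pm U}2,UH)$ are integer.

*One $\phi_{k'}$-cut implies $s\ge H/8$.* Give the forms $s\pm H(2v-1)$ the columns $\frac1{4H}(\frac1{k'},\pm1)$, and give $UH-s$ the column $\frac1{4H}(\frac2{k'},0)$. All three columns lie in $A_{k'}$. The sum $\sum_ju_jt_j$ equals $b+(0,v)$ with $b=(\frac U{2k'},-\frac12)$. The cut is

$$\frac{2s}H+\frac{2U}{k'}\ge\phi_{k'}(b).$$

Since $\phi_{k'}(b)\ge\frac12$ and $k'\ge8U$, it implies $s\ge H/8$.

*At least $H/16$ rounds of $\phi_k$-cuts are needed to obtain $s\ge H/8$.* Let $K\subseteq P$ be closed and convex and contain the two upper vertices and $(\frac12,a)$, where $a+2\le H$. It suffices to show that $p=(\frac12,a+2)$ satisfies every $\phi_k$-cut for $K$. Suppose that $p$ violates such a cut (2).

Let $\beta_j$ be the coefficient of $s$ in $t_j$. Since $p\pm(0,2)\in K$, we have $t_j(p)\ge2|\beta_j|$. If $\beta_j=0$ and $t_j$ is not constant, the upper vertices give $t_j(p)\ge U/2$. Thus every nonconstant $t_j$ has $t_j(p)\ge2$. Its column therefore has $\phi_k(u_j)<\frac12$, and we may take $u_j\in A_k$.

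Let $G=\sum u_jt_j$, the sum being over the nonconstant forms. Then $G$ maps $K$ into $C_k$, and its coefficients of $v$ and $s$ are integer vectors. The violation at $p$ gives

$$|G(p)|_1\le\sum|u_j|_1t_j(p)<\tfrac14.$$

The coefficient of $s$ has norm at most $\sum|u_j|_1|\beta_j|<1$, so it is zero.

Let $w$ be the coefficient of $v$. The values $G^\pm=G(p)\pm Uw/2$ at the upper vertices lie in $C_k$. Therefore

$$U|w|_1\le|G^+|_1+|G^-|_1\le(k+1)(G^+_1+G^-_1)=2(k+1)G_1(p)<U.$$

So $w=0$, and $G$ is a constant vector of $C_k$ with $|G|_1<\frac14$. For such a vector,

$$\phi_k(G)\le4|G|_1\le\sum\phi_k(u_j)t_j(p),$$

where the sum is again over the nonconstant forms. The remaining $t_j$ are nonnegative integer constants. Adding their terms and using subadditivity shows that $p$ satisfies (2), a contradiction. □

## 6 Conclusion

We compared minimal functions of the infinite group problem as rules for deriving inequalities of pure integer programs. A fixed rational piecewise linear function, with any number of rows, gains at most a polynomial factor over split cuts. Each of its cuts follows from a number of split cuts that is logarithmic in the denominator of the cut. Whether it matches split cuts, or only CG cuts, can be read from the coefficients $\mu$ of the mixed integer group problem.

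For the functions of [13] with rational parameters, the resulting order is the reverse of the one given by the merit index. The strong fractional function $\pi$ of Letchford and Lodi [17] and the discontinuous functions $\kappa$ and $\zeta^\theta$ are each equivalent to CG cuts. Every continuous member of the families converging to them is equivalent to split cuts and has polynomial rank. The functions $\pi$ and $\kappa$ satisfy (3) with $\delta=\frac12$ for all admissible $r$. All of them together therefore need $H/2$ rounds on $W_H$, where one split cut suffices.

These are worst-case statements about a function used as the only source of cuts. They do not exclude a practical benefit from adding discontinuous cuts to GMIC. The separations use general integer variables and large coefficients, and the polyhedron $W_H$ is unbounded. The constants in the simulations depend on $\phi$, so Theorem 7 does not cover procedures that choose from an infinite family of functions. Two questions remain open: how to describe the intermediate classes for $m\ge2$, and what the rank is of functions that are not piecewise linear and satisfy neither hypothesis of Theorem 9.
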